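# Two Probes per Point: Provably Good Seedings for $k$-Means without the Variance Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The seeding algorithm AFK-MC$^2$ evaluates one distance per data point and then reads about $mk$ points in full. It pays for this economy with an additive error of about $\mathrm{Var}(\mathcal X)/m$. We ask whether this error is forced by the access pattern, and what a second number per point would buy. Call one distance or inner product a *probe*. With one probe per point, no algorithm that reads a bounded number of points has a bounded approximation ratio in expectation. With $r\ge2$ probes, a simple algorithm replaces the variance by $k^{2/r}$ times the optimal cost. Lower bounds for all adaptive algorithms show that the better of the two errors is optimal up to logarithmic factors in $k$. In particular, $\tilde\Theta(k^{1+2/r})$ reads are necessary and sufficient for a constant-factor approximation.

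## 1 Introduction

The seeding step of k-means++ (Arthur & Vassilvitskii, 2007) is $\mathcal O(\log k)$-competitive in expectation, but it compares every point with $k-1$ centers. Bachem, Lucic, Hassani and Krause (2016) showed that much of this guarantee survives if every point is compared with only one center. Their algorithm AFK-MC$^2$ turns these $n$ distances into a proposal distribution, and afterwards looks only at the points proposed by $k-1$ Markov chains of length $m$.

What is lost is an additive error proportional to the variance of the data. Relative to the optimal cost, this error is largest when the data is most clearly clustered. It could be caused by the analysis, by the Markov chains, or by a lack of information in one number per point.

We show that the cause is a lack of information, and that a second number per point removes it.

**Our contributions.** We consider algorithms that make $r$ probes per point and read $\mathcal O(mk)$ points. We

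(1) give an algorithm with expected approximation ratio $\mathcal O(1+k^{2/r}/m)$ on every data set, for all $r\ge2$,

(2) prove a lower bound that matches it up to logarithmic factors for every fixed $r\ge2$,

(3) show that for $r=1$ no multiplicative guarantee holds in expectation, and that a constant ratio with constant probability takes $\tilde\Theta(k^4)$ reads, and

(4) show that AFK-MC$^2$ is optimal up to logarithmic factors, even among algorithms with $r$ probes, as long as the variance is at most $k^{2/r}$ times the optimal cost.

## 2 Background and related work

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$. For a set of centers $C$, write $\mathrm d(x,C)=\min_{c\in C}\|x-c\|$ and $\phi_C(\mathcal X)=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$. For weighted sets the sum is weighted. The minimum over $k$ centers is $\mathrm{OPT}$, and the minimum over one center is $\mathrm{Var}(\mathcal X)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log k$, and $\lesssim$ hides absolute constants.

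**Probes and reads.** A *probe* of $x\in\mathcal X$ returns $\|x-a\|$ or $\langle x,a\rangle$ for a vector $a\in\mathbb R^d$ chosen by the algorithm. A *read* returns $x$ itself. An *$(r,N)$-algorithm* probes each point at most $r$ times, reads at most $N$ points, and outputs $k$ centers in $\mathbb R^d$. It may be randomized, interleave probes and reads, and choose every query based on all earlier answers.

A probe costs one $d$-dimensional operation, while a point that is read is typically compared with up to $k$ centers. The model thus reflects the count of distance evaluations by which Bachem et al. (2016) measure speed.

**$D^2$-sampling.** After a uniform first center, $D^2$-sampling adds centers with probability proportional to $\mathrm d(x,C)^2$. With $k$ centers the expected cost is at most $8(\ln k+2)\,\mathrm{OPT}$ (Arthur & Vassilvitskii, 2007). With $2k$ centers it is at most $c_0\,\mathrm{OPT}$ for an absolute constant $c_0$ (Wei, 2016).

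We call an algorithm for weighted $k$-Means a *$\gamma$-solver* if its expected cost is at most $\gamma$ times the optimum. Thus k-means++ is an $\mathcal O(\log k)$-solver, and local search gives $\gamma=\mathcal O(1)$ (Kanungo et al., 2004).

**AFK-MC$^2$.** This is a $(1,mk)$-algorithm. For $m=1+\frac8\epsilon\log\frac{4k}\epsilon$, Theorem 1 of Bachem et al. (2016) gives

$$\mathbb E[\phi_C(\mathcal X)]\le 8(\log_2k+2)\,\mathrm{OPT}+\epsilon\,\mathrm{Var}(\mathcal X).\tag{1}$$

Their Corollary 1 removes the second term in time $\mathcal O(nd+k^3d\log k)$, assuming that $\mathrm{Var}(\mathcal X)/\mathrm{OPT}=\mathcal O(k)$. Lightweight coresets (Bachem et al., 2018) and the rejection samplers of Shah et al. (2025, 2026) also depend on this ratio, in either their error or their running time.

**Random projections.** The closest work is by Charikar et al. (2023). They cluster a one-dimensional Gaussian projection and obtain an $\tilde{\mathcal O}(k^4)$-approximation with constant probability. A coreset built from this solution improves the ratio to $\mathcal O(\log k)$, again with constant probability. Shah et al. (2025) evaluate its size as $\tilde{\mathcal O}(k^5d)$.

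At the other extreme, $\mathcal O(\log k)$ dimensions preserve the $k$-Means cost (Cohen et al., 2015; Makarychev et al., 2019). We know of no earlier tight trade-off between these regimes, and of no multiplicative guarantee in expectation with $\mathcal O(1)$ probes per point and $\mathrm{poly}(k)$ reads.

**Other related work.** The algorithms of Cohen-Addad et al. (2020) and Draganov et al. (2024) run in close to linear time and are faster than ours for large $k$, but they extract many numbers from every point. Bateni et al. (2024) and Pradhan et al. (2026) combine a cheap and an expensive distance oracle. They assume that the cheap oracle errs independently or has bounded distortion, and a constant-dimensional projection does neither.

## 3 Stratified seeding from a sketch

Two obstacles stand in the way of a multiplicative guarantee in expectation.

(1) Independent draws from one proposal distribution do not suffice. On data with exactly $k\ge3$ distinct points, they miss one with positive probability, although $\mathrm{OPT}=0$.

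(2) A projection to constant dimension can hide a cluster under an arbitrarily distant one. Such events are rare, but their cost is unbounded.

We overcome the first by sampling within strata. For the second, we show that from dimension two onwards, the probability of a collision falls at least as fast as its cost grows.

---
**Algorithm 1** Stratified seeding

**Require:** data set $\mathcal X$, positive integers $k,r,m$, a $\gamma$-solver

*// Preprocessing step*

1. Draw $G\in\mathbb R^{r\times d}$ with independent $\mathcal N(0,1/r)$ entries, and compute $Gx$ for all $x\in\mathcal X$.
2. Run $D^2$-sampling with $2k$ centers twice on $G\mathcal X$, and keep the cheaper run. Let $b(x)$ be the center assigned to $Gx$. Set $\psi_x=\|Gx-b(x)\|^2$ and $F=\frac1k\sum_x\psi_x$.
3. Make each $x$ with $\psi_x>F$ a stratum of its own, and reset $b(x)=Gx$ and $\psi_x=0$. Leave $F$ unchanged.
4. For each center, scan its remaining points, opening a new stratum whenever the sum of $\psi_x$ in the current one would exceed $F$.

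*// Main step*

5. For each stratum $P$, add the following points to a weighted set $S$:
   - $m$ independent draws from the distribution (2), a draw $x$ having weight $1/(mq(x))$;
   - one point $y_P$ of weight $|P|$, drawn uniformly from the set $P^\circ$ of the $\lceil|P|/2\rceil$ points of $P$ with smallest $\psi_x$.
6. Read the points of $S$, and return the solver's centers $C$ for $S$.
---

**Proposal distribution.** Within a stratum $P$ we use

$$q(x)=\frac12\,\frac{\psi_x}{\sum_{x'\in P}\psi_{x'}}+\frac1{2|P|},\tag{2}$$

or $q(x)=1/|P|$ if the sum vanishes. This is the proposal of AFK-MC$^2$, applied locally and in the sketch. It is also a form of sensitivity sampling (Langberg & Schulman, 2010; Feldman & Langberg, 2011). Cutting data into pieces of equal cost goes back to Har-Peled & Kushal (2005), and stratified coresets to Chen (2009).

**Algorithm.** Two consecutive strata of a center have total cost above $F$, and so did each singleton of step 3 before it was reset. Hence there are at most $2k+2k=4k$ strata, and Algorithm 1 is an $(r,8mk)$-algorithm. Its probes are non-adaptive and take one pass.

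**Theorem 1.** *Let $C$ be the output of Algorithm 1 on any data set $\mathcal X$.*

*(i) If $r\ge2$, then*
$$\mathbb E[\phi_C(\mathcal X)]\lesssim\Big(\gamma+\frac{k^{2/r}}m\Big)\mathrm{OPT}.$$

*(ii) If $r=1$, then $\phi_C(\mathcal X)\lesssim(\gamma+k^3/m)\,\mathrm{OPT}$ with probability at least $0.9$.*

*(iii) If $r=1$, draw one more point uniformly from $\mathcal X$ and let it replace its nearest center in $C$. The resulting set $C'$ satisfies*
$$\mathbb E[\phi_{C'}(\mathcal X)]\lesssim\gamma\,\mathrm{OPT}+\sqrt{\tfrac{k^3}{m}\,\mathrm{OPT}\cdot\mathrm{Var}(\mathcal X)}.$$

The constants do not depend on $r$. A constant expected ratio therefore takes $\mathcal O(k^2)$ reads with two probes, $\mathcal O(k^{3/2})$ reads with four, and $8k$ reads with about $\log_2k$.

With k-means++ as the solver, the running time is $\mathcal O(nr(d+k)+mk^2d)$. For $r=2$ the term $nk$ can be avoided. Up to a constant factor in cost and an additive $n\log n$ in time, this gives Corollary 1 of Bachem et al. (2016) without its assumption.

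**Corollary 1.** *Two inner products per point and $\mathcal O(k^2)$ reads give $\mathbb E[\phi_C(\mathcal X)]=\mathcal O(\log k)\,\mathrm{OPT}$ on every data set, in expected time $\mathcal O(nd+n\log n+k^3d)$.*

### 3.1 Proof sketch for Theorem 1

The full proofs are in Section A. As in Cohen et al. (2015), we split each point into an optimal center and a residual. Fix optimal centers $C^*$, let $c(y)$ be the one nearest to $y$, and put $v_y=y-c(y)$. Let $V$ be the matrix with columns $v_y$, so that $\|V\|_F^2=\mathrm{OPT}$. For $\mathrm{OPT}>0$, define

$$p=\min(r,2),\qquad \xi=1+\frac{\|GV\|_F}{\|V\|_F},\qquad \delta(x,y)=\|x-y\|\cdot\mathbf 1\{\|x-y\|>2\|v_y\|\}.$$

An optimal cluster that receives its share of the weight of $S$ is handled by the solver. A cluster is likely to receive too little only if its points lie in large strata that are tight in the sketch. We then charge each such point $x$ to the representative $y_P$ of its stratum. The key lemma shows that a large set that is close to $x$ in the sketch is also close to $x$ on average in $\mathbb R^d$, apart from its residuals. This holds even if the set is chosen after seeing $G$.

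**Lemma 1.** *Fix $x\in\mathcal X$ and $M,t>0$ with $t^2\ge\mathrm{OPT}/(kM)$. Let $\Lambda_x(M,t)$ be the maximum of $\frac1{|Y|}\sum_{y\in Y}\delta(x,y)^p$ over all $Y\subseteq\mathcal X$ such that $|Y|\ge M$ and $\|G(x-y)\|\le\xi t$ for every $y\in Y$. Set it to $0$ if there is no such $Y$. Then*
$$\mathbb E[\Lambda_x(M,t)]\lesssim(k^{1/r}t)^p.$$

A center at distance $D$ from $x$ lands within $t$ of it with probability about $(t/D)^r$. This pays for a cost of $D^2$ exactly when $r\ge2$.

### 3.2 Extension to other clustering problems

For the potential $\|\cdot\|^l$ with $1\le l\le r$, the proof in Section A gives the expected ratio $\mathcal O_l(\gamma+k^{l/r}/m)$ after the following substitutions.

- Use $l$-th powers of distances in place of squares, and take $p=l$.
- Replace $\|GV\|_F$ by $(\sum_y\|Gv_y\|^l)^{1/l}$, and likewise $\|V\|_F$.
- Apply Markov's inequality to $\|Gv\|^l$ in Lemma 2.
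- Use $D^l$-sampling in step 2, which is also covered by Wei (2016).

In particular, one probe per point and $\mathcal O(k^2)$ reads suffice for $k$-Median.

## 4 Lower bounds

Write $\tilde k=k/\log^4k$. Call a data set *$\beta$-bounded* if $\mathrm{OPT}\le1$ and $\mathrm{Var}(\mathcal X)\le\beta$.

**Theorem 2.** *For every $r\ge1$ there are $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$, $m\in\mathbb N$ and $\beta\ge4$. Put*
$$B=\frac cm\cdot\begin{cases}\min\{\beta,\ \tilde k^{2/r}\}&\text{if }r\ge2,\\[2pt] \min\{\beta,\ \tilde k\sqrt\beta\}&\text{if }r=1.\end{cases}$$
*Every $(r,mk)$-algorithm has $\mathbb E[\phi_C(\mathcal X)]\ge B$ on some $\beta$-bounded data set. If $r\ge2$ or $\beta\le ck^2\tilde k^2$, it also has $\phi_C(\mathcal X)\ge B$ with probability at least $3/4$ on some $\beta$-bounded data set.*

The proof is in Section B. It places $k/2$ small caps on a sphere of dimension $\mathcal O(\log k)$, in such a way that their mixture looks uniform under every sequence of $r$ adaptive probes. Uniform outliers can then be found only by reading them. For $r=1$ the caps may shrink further, because the chance that an outlier is hidden falls linearly in their radius while $\mathrm{OPT}$ falls quadratically.

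**Corollary 2.** *Fix $r$, and let $m\ge8$ and $\beta\ge4$. If $r\ge2$ or $\beta\le k^2$, the smallest worst-case expected cost of an $(r,mk)$-algorithm on $\beta$-bounded data sets is*
$$\tilde\Theta\Big(1+\frac{\min\{\beta,\ k^{2/r}\}}m\Big).$$

*Proof.* Theorem 2 gives the second term of the lower bound. A regular simplex with $2k$ vertices, scaled to $\mathrm{OPT}=1$, gives the first. For the upper bound, use Theorem 1(i) if $\beta>k^{2/r}$. Otherwise use AFK-MC$^2$ with chain length $m'=\min\{m,k^2\}$. By (1), or by the trivial bound $2\,\mathrm{Var}(\mathcal X)$ when $m'=\mathcal O(\log k)$, its expected cost is $\mathcal O(\log k)(1+\beta/m')$. ∎

Table 1 lists the consequences of Theorems 1 and 2 for unrestricted data. The lower bounds for $r=1$ follow by taking $\beta\to\infty$ and $\beta=ck^2\tilde k^2$, respectively.

**Table 1:** Reads that are necessary and sufficient for a constant approximation ratio.

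| Probes per point | In expectation | With probability 0.9 |
|---|---|---|
| $1$ | no function of $k$ suffices | $\tilde\Theta(k^4)$ |
| $2$ | $\tilde\Theta(k^2)$ | $\tilde\Theta(k^2)$ |
| fixed $r\ge2$ | $\tilde\Theta(k^{1+2/r})$ | $\tilde\Theta(k^{1+2/r})$ |

**Discussion.** In the regime $\beta=\Theta(k)$ considered by Bachem et al. (2016), their choice $m=\tilde\Theta(k)$ is necessary for any algorithm with one or two probes. A third probe lowers it to $k^{2/3}$.

For one probe and fixed $k\ge k_0$ and $m\ge9$, Theorems 1(iii) and 2 show that the optimal cost grows as $\Theta(\sqrt\beta)$. The variance can thus be softened to $\sqrt{\mathrm{OPT}\cdot\mathrm{Var}(\mathcal X)}$, but no further.

## 5 Conclusion

Some dependence on the variance is unavoidable when one number is extracted per point. Two numbers remove it, and for every fixed $r\ge2$ the optimal trade-off between reads and solution quality is determined up to logarithmic factors.

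Two questions remain open. For $r=1$ and $\beta>k^2$, our bounds in expectation match in $\beta$ but not in $k$ and $m$. Also, Algorithm 1 loses a constant factor against its solver, whereas (1) keeps the constant of k-means++. We have not evaluated the algorithm empirically.

## References

- Arthur, Vassilvitskii (2007). k-means++: The advantages of careful seeding. SODA.
- Bachem, Lucic, Hassani, Krause (2016). Fast and provably good seedings for k-means. NIPS.
- Bachem, Lucic, Krause (2018). Scalable k-means clustering via lightweight coresets. KDD.
- Bateni, Dharangutte, Jayaram, Wang (2024). Metric clustering and MST with strong and weak distance oracles. arXiv:2310.15863.
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: A survey of some recent advances. ESAIM Probab. Stat.
- Charikar, Henzinger, Hu, Vötsch, Waingarten (2023). Simple, scalable and effective clustering via one-dimensional projections. arXiv:2310.16752.
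- Chen (2009). On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput.
- Cohen, Elder, Musco, Musco, Persu (2015). Dimensionality reduction for k-means clustering and low rank approximation. STOC.
- Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler, Svensson (2020). Fast and accurate k-means++ via rejection sampling. NeurIPS.
- Draganov, Saulpic, Schwiegelshohn (2024). Settling time vs. accuracy tradeoffs for clustering big data. SIGMOD.
- Feldman, Langberg (2011). A unified framework for approximating and clustering data. STOC.
- Har-Peled, Kushal (2005). Smaller coresets for k-median and k-means clustering. SoCG.
- Kanungo, Mount, Netanyahu, Piatko, Silverman, Wu (2004). A local search approximation algorithm for k-means clustering. Comput. Geom.
- Langberg, Schulman (2010). Universal ε-approximators for integrals. SODA.
- Makarychev, Makarychev, Razenshteyn (2019). Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. STOC.
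- Pradhan, Bhattacharya, Jaiswal (2026). Clustering in a bi-metric framework. arXiv:2612.43001.
- Shah, Agrawal, Jaiswal (2025). A new rejection sampling approach to k-means++ with improved trade-offs. arXiv:2502.02085.
- Shah, Agrawal, Jaiswal (2026). Fast k-means seeding under the manifold hypothesis. arXiv:2602.01104.
- Sun, Woodruff, Yang, Zhang (2019). Querying a matrix through matrix-vector products. arXiv:1906.05736.
- Wei (2016). A constant-factor bi-criteria approximation guarantee for k-means++. NIPS.

## A Proof of Theorem 1

Suppose first that $\mathrm{OPT}=0$. Almost surely $G$ is injective on the at most $k$ distinct points. Then $F=0$, every stratum consists of copies of one point, and $S$ contains every distinct point. The output therefore has cost zero. From now on we assume $\mathrm{OPT}>0$ and use the notation of Section 3.1.

**Collisions in the sketch.** For a unit vector $w$, the variable $r\|Gw\|^2$ is $\chi^2_r$-distributed. Hence, for all $s>0$,

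$$\Pr[\|Gw\|\le s]\le(\sqrt e\,s)^r,\qquad\mathbb E\|Gw\|^{2r}\le3^r,\qquad\mathbb E\|Gw\|^4\le3.\tag{3}$$

We need a version of the first bound in which the radius depends on $G$ through $\xi$.

**Lemma 2.** *For $u\ne0$, $v\perp u$ and $t>0$,*
$$\Pr\big[\|Gu\|\le\xi t\big]\le\Big(\frac{10t}{\|u\|}\Big)^r,\qquad\Pr\big[\|Gu\|\le\xi t,\ \|Gv\|>t\big]\le2\Big(\frac{10t}{\|u\|}\Big)^r\frac{\|v\|^2}{t^2}.$$

*Proof.* Let $w=u/\|u\|$ and $s=t/\|u\|$. If $s\ge1/10$, the first bound is trivial and the second follows from Markov's inequality.

Otherwise let $G'=G(I-ww^\top)$, which is independent of $Gw$, and let $\xi'=1+\|G'V\|_F/\|V\|_F$. The triangle inequality gives $\xi\le\xi'+\|Gw\|$. Therefore $\|Gw\|\le\xi s$ implies $\|Gw\|\le2\xi's$. Given $G'$, the latter event has probability at most $(2\sqrt e\,\xi's)^r$.

By Minkowski's inequality and (3), the $L^r$ norm of $\|G'V\|_F^2=\sum_y\|G'v_y\|^2$ is at most $3\|V\|_F^2$. Thus $\mathbb E[\xi'^{2r}]\le(1+\sqrt3)^{2r}\le3^{2r}$. As $6\sqrt e<10$, the first bound follows.

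For the second bound, note that $Gv=G'v$. The probability is thus at most $(2\sqrt e\,s)^r\,\mathbb E[\xi'^r\|Gv\|^2]/t^2$. By Cauchy–Schwarz and (3), the expectation is at most $3^r\sqrt3\,\|v\|^2$. ∎

*Proof of Lemma 1.* Let $H$ be the largest value of $\|x-c\|$ over the centers $c\in C^*$ with $\|G(x-c)\|\le3\xi t$, or $0$ if there are none. Summing Lemma 2 over the $k$ centers gives $\mathbb E[H^r]\le k(30t)^r$. Since $p\le r$, Jensen's inequality yields $\mathbb E[H^p]\le(30k^{1/r}t)^p$.

Consider a point $y$ with $\delta(x,y)>0$. Put $u_y=x-y$ and write $v_y=\lambda u_y+v'_y$ with $v'_y\perp u_y$. Since $\|v_y\|<\|u_y\|/2$, we have $|\lambda|\le1/2$. The vector
$$x-c(y)=(1+\lambda)u_y+v'_y$$
therefore has norm at least $\|u_y\|/2$. If $\|Gu_y\|\le\xi t$ and $\|Gv'_y\|\le t$, its image under $G$ has norm at most $3\xi t$, so $\delta(x,y)\le2H$.

Let $R=10k^{1/r}t$. Every admissible $Y$ has at least $M$ elements, and hence
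$$\Lambda_x(M,t)\le(2H)^p+R^p+\frac1M\sum_{y:\,\delta(x,y)>R}\|u_y\|^p\,\mathbf 1\{\|Gu_y\|\le\xi t,\ \|Gv'_y\|>t\}.$$
By Lemma 2 and $p\le r$, the term of $y$ in the sum has expectation at most
$$2R^p\Big(\frac{10t}R\Big)^r\frac{\|v_y\|^2}{t^2}=\frac{2R^p\|v_y\|^2}{kt^2}.$$
The last part of the bound thus has expectation at most $2R^p\,\mathrm{OPT}/(kMt^2)\le2R^p$. ∎

**From the sample to the data.** Let $A$ be a nonempty optimal cluster with center $c_A$. Call $A$ *light* if the points of $S$ in $A$ have total weight less than $|A|/4$. Let $A'$ consist of the $\lceil|A|/2\rceil$ points of $A$ with smallest $q(x)$. Write $y(x)$ for the representative $y_P$ of the stratum containing $x$, and define

$$D_A=\Big(\frac1{|A'|}\sum_{x\in A'}\delta(x,y(x))^p\Big)^{1/p},\qquad Z=\sum_{A\text{ light}}|A|\,D_A^2.$$

**Lemma 3.** *For every set of centers $C$,*
$$\phi_C(\mathcal X)\lesssim\mathrm{OPT}+\phi_{C^*}(S)+\phi_C(S)+Z.$$

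*Proof.* We have $\phi_C(\mathcal X)\le2\,\mathrm{OPT}+2\sum_A|A|\,\mathrm d(c_A,C)^2$.

If $A$ is not light, sum the inequality $\mathrm d(c_A,C)^2\le2\|v_s\|^2+2\,\mathrm d(s,C)^2$ over the points $s\in S\cap A$ with their weights. This shows that such clusters contribute $\lesssim\phi_{C^*}(S)+\phi_C(S)$ in total.

If $A$ is light, Markov's inequality gives at least $|A'|/2\ge|A|/4$ points $x\in A'$ with $\delta(x,y(x))\le2D_A$. Since $\|x-y\|\le\delta(x,y)+2\|v_y\|$, each of them satisfies
$$\mathrm d(c_A,C)\le\|v_x\|+2D_A+2\|v_{y(x)}\|+\mathrm d(y(x),C).$$
Square this, and sum over these points and over all light clusters. Each $y_P$ occurs at most $|P|$ times, which is its weight in $S$. The four terms therefore contribute at most constant multiples of $\mathrm{OPT}$, $Z$, $\phi_{C^*}(S)$ and $\phi_C(S)$. ∎

*Proof of Theorem 1.* Let $\mathcal G$ denote the outcome of the preprocessing step. Given $\mathcal G$, each point has expected weight at most $1+2$ in $S$. Hence $\mathbb E[\phi_{C^*}(S)]\le3\,\mathrm{OPT}$, and the solver's output satisfies $\mathbb E[\phi_C(S)]\le3\gamma\,\mathrm{OPT}$. It remains to bound $Z$.

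Fix $A$, and put $a=|A|$ and $q_A=\max_{x\in A'}q(x)$. Let $I$ and $J$ be the least nonnegative integers with
$$maq_A\le2^I,\qquad kF\le2^J\xi^2\,\mathrm{OPT}.$$
The centers $GC^*$ have cost at most $\|GV\|_F^2\le\xi^2\,\mathrm{OPT}$ on $G\mathcal X$. Applying Wei's bound and Markov's inequality to the two independent runs of step 2 gives

$$\Pr[J=j\mid G]\lesssim4^{-j}.\tag{4}$$

At least $a/2$ points of $A$ have $q(x)\ge q_A$. Given $\mathcal G$, the weight they receive from the draws from (2) is a sum of independent variables in $[0,1/(mq_A)]$, with mean at least $a/2$. The Chernoff bound gives

$$\Pr[\text{this weight is below }a/4\mid\mathcal G]\le e^{-maq_A/16}\le2e^{-2^I/32}.\tag{5}$$

This event contains the event that $A$ is light. Given $\mathcal G$, it is independent of the representatives $y_P$.

Now let $x\in A'$ lie in the stratum $P$. From (2) and $q(x)\le q_A$ we get $|P|\ge1/(2q_A)$ and $\psi_x\le2Fq_A$. Every $y\in P^\circ$ has $\psi_y\le2F/|P|\le4Fq_A$ and $b(y)=b(x)$, so $\|G(x-y)\|^2\le12Fq_A$. Consequently $P^\circ$ is an admissible set in the definition of $\Lambda_x(M_I,t_{IJ})$, where
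$$M_i=\frac{ma}{2^{i+2}},\qquad t_{ij}^2=\frac{12\cdot2^{i+j}\,\mathrm{OPT}}{kma}\ \ge\ \frac{\mathrm{OPT}}{kM_i}.$$
Together with (5), this yields
$$\mathbb E\big[\mathbf 1\{A\text{ light}\}D_A^p\mid\mathcal G\big]\le\sum_{i,j\ge0}2e^{-2^i/32}\,\mathbf 1\{J=j\}\,\frac2a\sum_{x\in A}\Lambda_x(M_i,t_{ij}).$$
Each $\Lambda_x(M_i,t_{ij})$ depends only on $G$. We take the expectation first given $G$, using (4), and then over $G$, using Lemma 1:
$$\mathbb E\big[\mathbf 1\{A\text{ light}\}D_A^p\big]\lesssim\sum_{i,j\ge0}e^{-2^i/32}\,4^{-j}\,(k^{1/r}t_{ij})^p\lesssim\Big(\frac{k^{2/r}\,\mathrm{OPT}}{kma}\Big)^{p/2}.$$

For $r\ge2$ we have $p=2$. Multiplying by $a$ and summing over the clusters gives $\mathbb E[Z]\lesssim k^{2/r}\,\mathrm{OPT}/m$. With Lemma 3, this proves (i).

For $r=1$ we have $p=1$. Since $\sqrt Z\le\sum_{A\text{ light}}\sqrt{|A|}\,D_A$, we obtain $\mathbb E[\sqrt Z]\lesssim\sqrt{k^3\,\mathrm{OPT}/m}$. Lemma 3 and Markov's inequality prove (ii).

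For (iii), let $c_1$ be the additional point. Every $x$ satisfies both $\mathrm d(x,C')\le\mathrm d(x,C)+\mathrm d(c_1,C)$ and $\mathrm d(x,C')\le\|x-c_1\|$. Averaging over $c_1$ gives
$$\mathbb E_{c_1}[\phi_{C'}(\mathcal X)]\le\min\{4\phi_C(\mathcal X),\,2\,\mathrm{Var}(\mathcal X)\}.$$
Now apply Lemma 3 and $\min\{Z,\mathrm{Var}(\mathcal X)\}\le\sqrt{Z\,\mathrm{Var}(\mathcal X)}$. ∎

*Proof of Corollary 1.* Take $r=2$, $m=k$ and k-means++ as the solver. The proof above needs only that each run of step 2 assigns the points to $2k$ centers, at an expected cost within a constant factor of the $k$-Means optimum of $G\mathcal X$.

We implement a run as follows. Perform $D^2$-sampling with $2k$ centers on each of the two coordinates, which takes expected time $\mathcal O(n\log n)$ (Charikar et al., 2023). Snap every point to the resulting grid of at most $4k^2$ points. Run weighted $D^2$-sampling with $2k$ centers on the grid, in time $\mathcal O(k^3)$, and assign each point to the center of its grid point.

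The two coordinate optima sum to at most the optimum of $G\mathcal X$, so the expected snapping cost is at most $c_0$ times that optimum. The required bound follows from $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, applied once to the optimum of the grid and once to the final assignment. ∎

## B Proof of Theorem 2

In this section constants may depend on $r$, and $k$ is sufficiently large.

**Caps and slices.** Let $d=200r+\lceil\log_2k\rceil$, and let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$. For $\rho\in(0,1/2]$ and a unit vector $c$, let $K(c)$ be the cap of unit vectors $x$ with $\langle c,x\rangle\ge\sqrt{1-\rho^2}$. It lies in the ball of radius $\rho$ around $\sqrt{1-\rho^2}\,c$.

On a $j$-dimensional sphere, a cap of angular radius $\theta\le\pi/2$ has normalized measure $\int_0^\theta\sin^{j-1}\big/\int_0^\pi\sin^{j-1}$. This lies between $\sin^j\theta/(\pi j)$ and $\sin^j\theta$. In particular, $\omega:=\sigma(K(c))\ge\rho^{d-1}/(\pi d)$.

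A *slice* is a set $\Sigma=\{x:\|x\|=1,\ Ux=z\}$, where $U\in\mathbb R^{r\times d}$ has orthonormal rows and $\|z\|<1$. It is a sphere of dimension $d-r-1$ and radius $R=\sqrt{1-\|z\|^2}$. Let $\sigma_\Sigma$ be its uniform distribution. A ball of radius $s<R$ meets $\Sigma$ in a cap with $\theta<\pi/2$ and $\sin\theta\le s/R$, so

$$\sigma_\Sigma(\text{any ball of radius }s)\le(s/R)^{d-r-1}.\tag{6}$$

Call $\Sigma$ *central* if $\|z\|^2\le100r/d$. In that case $R^2\ge1/2$ and $R^{-d}\le e^{100r}$.

Let $\ell=\lfloor k/2\rfloor$. Given unit vectors $c_1,\dots,c_\ell$, let $\nu$ be the equal mixture of the uniform distributions on the caps $K(c_j)$. Write $L(\Sigma)=\int\frac{\mathrm d\nu}{\mathrm d\sigma}\,\mathrm d\sigma_\Sigma$, where $\frac{\mathrm d\nu}{\mathrm d\sigma}=\frac1{\omega\ell}\sum_j\mathbf 1_{K(c_j)}$.

**Lemma 4.** *There is a constant $C_r$ such that, for every $\rho$ and with $\Delta=C_r/(\tilde k\rho^r)$, some choice of $c_1,\dots,c_\ell$ satisfies the following.*

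*(a) $|L(\Sigma)-1|\le0.01+\Delta$ for every central slice $\Sigma$.*

*(b) For every unit vector $u$, at most $0.02\,\ell$ indices $j$ have $|\langle u,c_j\rangle|\ge9/\sqrt d$.*

*Proof.* Let $\mathcal H$ consist of all unions and intersections of two sets of the form $\{c:Q(c)\ge0\}$, where $Q$ is a polynomial of degree at most two. Its VC dimension is $\mathcal O(d^2)$.

Draw the $c_j$ independently from $\sigma$, and let $\hat\sigma$ be their empirical distribution. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), with positive probability

$$|\hat\sigma(H)-\sigma(H)|\le\frac{\sigma(H)}{100}+\mathcal O\Big(\frac{d^2\log k}k\Big)\quad\text{for all }H\in\mathcal H.\tag{7}$$

Fix such a choice. Markov's inequality gives $\sigma\{c:\langle u,c\rangle^2\ge81/d\}\le1/81$, so (b) follows.

For (a), let $g(c)=\sigma_\Sigma(K(c))$. Then $L(\Sigma)=\frac1\omega\int g\,\mathrm d\hat\sigma$, and $\int g\,\mathrm d\sigma=\omega$ by Fubini's theorem. By (6), $\sup g/\omega=\mathcal O(d\rho^{-r})$.

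For $x\sim\sigma_\Sigma$, the variable $\langle c,x\rangle$ is distributed as $\langle Uc,z\rangle+R\sqrt{1-\|Uc\|^2}\,W$, where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{d-r}$. For $s\in(0,1)$, define $w_s$ by $\Pr[W\ge w_s]=s$. Then
$$g(c)\ge s\iff\langle Uc,z\rangle-\sqrt{1-\rho^2}+Rw_s\sqrt{1-\|Uc\|^2}\ge0.$$
Squaring shows that this set is the union (if $w_s\ge0$) or the intersection (if $w_s<0$) of a halfspace and a set defined by one quadratic inequality. It thus belongs to $\mathcal H$. Integrating (7) over $s\in(0,\sup g)$ and dividing by $\omega$ gives
$$|L(\Sigma)-1|\le0.01+\mathcal O\Big(\frac{d^3\log k}{k\rho^r}\Big),$$
which proves (a). ∎

**The hard distribution.** If $r=1$, take $\rho=\beta^{-1/2}$. If $r\ge2$, take the smallest $\rho\ge\beta^{-1/2}$ for which $\Delta\le0.01$. In both cases $\rho\le1/2$. Put $\Gamma=2+\Delta$.

Draw $n=10mk$ independent points. Each is an *outlier* with probability $\eta=k/(100n)$, in which case it is drawn from $\sigma$. Otherwise it is drawn from $\nu$.

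Let $\mathcal E$ be the event that there are at most $k-\ell$ outliers, and $\mathcal E^-$ the event that there are fewer than $k-\ell$. By Markov's inequality, $\Pr[\mathcal E^-]\ge0.98$. On $\mathcal E$ we can spend one center on each cap and each outlier, so $\mathrm{OPT}\le n\rho^2$. Moreover $\mathrm{Var}(\mathcal X)\le n\le\beta n\rho^2$. The data set is therefore $\beta$-bounded on $\mathcal E$ once all costs are divided by $n\rho^2$. We work with the unscaled data.

**What the algorithm learns.** Fix the algorithm's random bits. On the unit sphere, a distance probe is equivalent to an inner product. By orthogonalizing the probes and granting additional ones, we may assume that every point receives exactly $r$ orthonormal probes before it is read or the algorithm stops. These confine the $i$-th point $x_i$ to a slice $\Sigma_i$. Let $T$ be the transcript of all answers, which determines the output $C$.

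We use rotational invariance in the way that is standard for adaptive linear queries (see, e.g., Sun et al., 2019). If all points were drawn from $\sigma$, induction on the queries shows that, given $T$, the unread points would be independent and uniform on their slices. The actual law of the points and their labels has a product density relative to this one. Bayes' rule therefore gives the following.

> (∗) Given $T$, the labelled points are independent. An unread point $x_i$ is an outlier with probability $\eta/(\eta+(1-\eta)L(\Sigma_i))$, and in that case it is uniform on $\Sigma_i$.

**Lemma 5.** *Each slice $\Sigma_i$ is central with probability at least $0.97$.*

*Proof.* Condition on all other points. Suppose first that $x_i\sim\sigma$. Given the first $j$ answers $z_1,\dots,z_j$ about $x_i$, the next one has second moment $(1-z_1^2-\dots-z_j^2)/(d-j)$. By induction $\mathbb E\|z\|^2=r/d$, so $\Sigma_i$ is central with probability at least $0.99$.

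Now suppose that $x_i\sim\nu$. The probability equals $\mathbb E_{x_i\sim\sigma}[\mathbf 1\{\Sigma_i\text{ central}\}L(\Sigma_i)]$. If $\Delta\le0.01$, this is at least $0.99\cdot0.98>0.97$ by Lemma 4(a).

If $\Delta>0.01$, then $r=1$ and $\rho=\mathcal O(1/\tilde k)\le1/\sqrt d$. The single probe direction $u$ is determined by the other points. Every $x\in K(c_j)$ has $|\langle u,x\rangle|\le|\langle u,c_j\rangle|+\rho$. By Lemma 4(b), $|\langle u,x_i\rangle|\le10/\sqrt d$ with probability at least $0.98$. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be the event that at least $n/2$ points are unread and have central slices. It is determined by $T$. At most $n/10$ points are read, so Lemma 5 and Markov's inequality give $\Pr[\mathcal F]\ge1-0.03/0.4\ge0.92$.

Call $x_i$ *missed* if it is an unread outlier with $\mathrm d(x_i,C)>1/4$. By (6), the $k$ balls of radius $1/4$ around $C$ cover at most a fraction $k\,2^{-(d-r-1)}\le1/2$ of a central slice. By (∗) and Lemma 4(a), an unread point with a central slice is thus missed with conditional probability at least $\eta/(2\Gamma)$. On $\mathcal F$, the conditional expectation of the number of missed points is at least
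$$h:=\frac n2\cdot\frac\eta{2\Gamma}=\frac k{400\,\Gamma}.$$

Let $\mathcal E_i$ be the event that fewer than $k-\ell$ of the points other than $x_i$ are outliers. Then $\mathcal E^-\subseteq\mathcal E_i\subseteq\mathcal E$. Given $T$, the event $\mathcal E_i$ is independent of whether $x_i$ is missed. Hence
$$\mathbb E[\phi_C(\mathcal X)\mathbf 1_{\mathcal E}]\ge\frac1{16}\,\mathbb E\Big[\sum_i\Pr[x_i\text{ missed}\mid T]\,\Pr[\mathcal E^-\mid T]\Big]\ge\frac h{16}\Pr[\mathcal F\cap\mathcal E^-]\ge\frac h{32}.$$
Averaging over the algorithm's random bits, some data set in $\mathcal E$ has expected cost at least $h/32$. After rescaling, this cost is
$$\frac h{32\,n\rho^2}=\Omega\Big(\frac1{m\rho^2\Gamma}\Big).$$
For $r\ge2$ we have $\Gamma\le3$ and $\rho^{-2}=\Omega(\min\{\beta,\tilde k^{2/r}\})$. For $r=1$ we have $\rho^2\Gamma=2/\beta+C_1/(\tilde k\sqrt\beta)$. In both cases the cost is at least $B$ if $c$ is small enough.

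Finally, if $r\ge2$ or $\beta\le ck^2\tilde k^2$ with $c$ small enough, then $h\ge24$. By (∗) and the Chernoff bound, given any transcript in $\mathcal F$, at least $h/2$ points are missed with probability at least $1-e^{-3}\ge0.95$. So $\mathcal E$ holds and $\phi_C(\mathcal X)\ge h/32$ with probability at least $1-0.02-0.08-0.05>3/4$. The same averaging gives a data set in $\mathcal E$ on which the algorithm incurs this cost with probability at least $3/4$. ∎
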